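# ON THE COMPLEXITY OF BEHAVIOR STRATEGIES WHOSE MEMORY IS A PORTION OF THE CHOICE HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player in a finite extended game is shown a string of alternative choices, each having at most $q$ values. He may keep or forget these choices, but may store nothing computed from them. He knows the current stage and the stage at which each kept choice was shown. The complexity of his strategy is measured by its width, the largest number of different records he can hold at one stage.

It is shown that any strategy which a machine with $m$ states can carry out can be reproduced exactly by such a player. He keeps at most $\log_2 m+O(\log\log m)$ choices, and his width is bounded independently of the length of the game.

A pursuit and evasion game is then constructed which gives a matching lower bound. If $m,q\to\infty$ with $\log q=o(\log m/\log\log m)$, the width required in the worst case is

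$$m^{\log_2 q+\kappa+o(1)},\qquad \kappa=1.578\ldots$$

The lower bound allows randomized forgetting, and holds even if the player asks for only a fixed positive fraction of the value of the game. Both bounds are extended to a player who also has a writable register.

# CHAPTER 1. INTRODUCTION

## 1.1 General Problem

In reference 1, Utgoff and Kashyap simplify a behavior strategy by changing its *information collection scheme*, the rule which says what portion of the choice history the player knows. They measure complexity by counting realizable information sets. In a medical game they compare eight schemes and reduce this count from 675 to 53 with little loss of quality. In all eight, the choices to be forgotten are named before play begins.

We ask how far such reductions can be carried. The natural standard of comparison is a machine which may store any function of its observations that it can update from stage to stage. Suppose that such a machine plays optimally with $m$ states.

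(i) Is there a scheme whose complexity per stage does not grow with the length of the game?

(ii) If so, how complex must the best scheme be?

For schemes fixed in advance, the answer to (i) is no. It becomes yes when the player decides what to forget as play proceeds, and we will answer (ii) asymptotically for that case.

## 1.2 Information Carried by Forgetting

The selection of what to keep can itself encode the result of a computation. This idea is not ours. The closest work known to us is that of Immorlica, Lucier, Mobius and Siderius [2], whose online algorithms retain only a subset of recent data. For mean estimation and regression with independent data, they encode a running estimate in a subset of the latest batch. By counting subsets, they also give a nearly matching lower bound on the retention time for mean estimation. They do not treat general machines or data chosen by an opponent, and they do not bound the number of possible records.

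We also borrow two techniques:

(i) random labeling of the patterns that can be reached by irreversible changes, from the coding of defective and write-once memories [3, 4]; and

(ii) the fact that a walk on an expander mixes even when most of its steps are fixed, from Kamp and Zuckerman [5].

An upper bound of the rough form $m^{O(\log q)}$ can be obtained by combining batches with technique (i). The sharp exponent requires a scheme which reuses old choices in the right proportions, and a lower bound which covers every scheme. We know of no earlier result of either kind.

Work on imperfect recall in games has studied the loss caused by a given information partition [9, 10], the merging of information sets [11], and the computation of strategies with a given number of memory states [12]. There the memory is not required to be a portion of the history.

## 1.3 Organization of the Argument

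(1) In Chapter 2 we will define the two kinds of memory and state the problem.

(2) In Chapter 3 we will convert any finite-state strategy into a behavior strategy on a scheme.

(3) In Chapter 4 we will describe the game which gives the lower bounds. The longest proof is deferred to Appendix B.

## 1.4 Contributions

Under the assumptions of Chapter 2, the contributions are:

(i) an exact conversion, valid for all $m$ and $q$, whose width does not depend on the length of the game (Theorem 1);

(ii) a lower bound for large $m$ and $q$ (Theorem 2), which fixes the worst-case width at $m^{\log_2q+\kappa+o(1)}$ when $q\to\infty$ and $\log q=o(\log m/\log\log m)$; and

(iii) in the same range, the trade-off with a writable register of $R\le m$ values, for which the worst-case width is $R\,(m/R)^{\log_2q+\kappa}\,m^{o(1)}$.

By (iii), a bit of state multiplies the width by $2$ if it can be written down, and by $2^\kappa q\approx2.99\,q$ if it must be carried by forgetting.

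# CHAPTER 2. DESCRIPTIONS OF SCHEMES AND STRATEGIES

## 2.1 Notation and Assumptions

Logarithms are to base 2, $[m]=\{1,\dots,m\}$, and intervals are intervals of integers. We put

$$\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p),\qquad \kappa=\frac12\sum_{j\ge1}\operatorname{Ent}(2^{-j})=1.578\ldots$$

As in reference 1, the game is finite, two-person and zero-sum, and the players are the *protagonist* and the *antagonist*. The *quality* of a protagonist strategy is its minimum expected return. A *solution* has maximum quality, and an *$\epsilon$-solution* falls short of this by at most $\epsilon$. The antagonist's memory is unrestricted.

**Assumption 1:** The information available to the protagonist arrives as a string of *pieces* $x_1,x_2,\ldots\in[q]$, one at each *stage*, where $q\ge2$. Each piece is a choice made by a player or by nature. His own choices are among the pieces.

**Assumption 2:** Whether $x_t$ is his own choice, and if so what the alternatives are, depends only on $t$.

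The game may also contain choices that he is never shown.

## 2.2 Finite-State Strategies

**Definition 1:** An *$m$-state strategy* has an initial state $s_0\in[m]$ and transitions $s_t=g_t(s_{t-1},x_t)\in[m]$. At the protagonist's own stages it draws $x_t$ from a distribution $\sigma_t(\cdot\mid s_{t-1})$.

## 2.3 Information Collection Schemes

**Definition 2:** A *record* at stage $t$ consists of a set $P\subseteq[t]$, the pieces $(x_i)_{i\in P}$, and a register value $z\in[R]$.

A *scheme with register size $R$* starts from a fixed record $M_0$ with $P_0=\emptyset$. From $t$, $M_{t-1}$ and $x_t$ alone, possibly with fresh randomization, it forms $M_t$ by choosing a register value and a set

$$P_t\subseteq P_{t-1}\cup\{t\}.$$

A *behavior strategy on the scheme* draws each own choice $x_t$ from a distribution determined by $t$ and $M_{t-1}$.

For $R=1$, the deterministic schemes are those schemes of reference 1 which the player can operate with no other memory (see Appendix A, Note 1). We call a scheme *fixed* if $R=1$ and the sets $P_t$ are specified before play begins.

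**Definition 3:** A record is *realizable* if it has positive probability against some antagonist strategy. The *width* of a strategy on a scheme is the maximum over $t$ of the number of records realizable at stage $t$.

Records are counted at every stage because the decision to forget needs a stored instruction, just as a move does. Section 4.5 considers counting them only at the protagonist's moves.

## 2.4 Formal Problem Statement

Consider all games with payoffs in $[0,1]$ which satisfy Assumptions 1 and 2 and have an $m$-state solution. In each, take the least width of an $\epsilon$-solution on a scheme with register size $R$, where $1\le R\le m$. Let $W_\epsilon(m,q,R)$ be the supremum of these widths. We wish to determine it. Throughout, we write

$$n=\log m,\qquad \ell=\log q,\qquad a=\log R,\qquad \nu=n-a.$$

# CHAPTER 3. CONSTRUCTION OF A SCHEME FROM A FINITE-STATE STRATEGY

## 3.0 Introduction

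Our scheme holds $r$ pieces, gathers $r$ more, and then forgets half of the $2r$. The positions of the survivors encode the state. We must allow enough halves to encode every state, while limiting the number of patterns that repeated halving can produce.

## 3.1 Preliminaries

The *age* of piece $x_i$ at stage $t$ is $t-i$. Fix an integer $r\ge1$.

**Definition 4:** $\mathcal F$ is the family of $r$-element sets $A$ of nonnegative integers such that

$$|A\cap[jr,\infty)|\le r2^{-j}\quad\text{for all } j\ge0.$$

For $A\in\mathcal F$ put $A^+=[0,r-1]\cup(A+r)$. An *admissible half* of $A^+$ is an $r$-element subset which, for every $i$, contains at most $i/2$ of the $i$ largest elements of $A^+$.

**Property 1:** $A^+$ has $\operatorname{Cat}(r)=\frac1{r+1}\binom{2r}{r}$ admissible halves, and all belong to $\mathcal F$.

**Proof:** The count is the usual count of balanced ballot sequences. If $B$ is an admissible half and $j\ge1$, then

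$$|B\cap[jr,\infty)|\le\tfrac12|A^+\cap[jr,\infty)|=\tfrac12|A\cap[(j-1)r,\infty)|\le r2^{-j}.\qquad\blacksquare$$

**Property 2:** $|\mathcal F|\le2^{2\kappa r}$.

**Proof:** Form a random set by including each integer of the $j$th block $[(j-1)r,jr-1]$ independently with probability $2^{-j}$, for $j\ge1$. Put $c_j=\log(2^j-1)$, so that $0=c_1<c_2<\cdots$. For $A\in\mathcal F$, the negative logarithm of the probability of obtaining $A$ is

$$-r\sum_{j\ge1}\log(1-2^{-j})+\sum_{j\ge2}(c_j-c_{j-1})\,|A\cap[(j-1)r,\infty)|.$$

The second sum is at most

$$r\sum_{j\ge2}(c_j-c_{j-1})2^{1-j}=r\sum_{j\ge1}2^{-j}c_j.$$

Since $\operatorname{Ent}(2^{-j})=-\log(1-2^{-j})+2^{-j}c_j$, every member of $\mathcal F$ has probability at least $2^{-2\kappa r}$. ∎

## 3.2 The Halving Scheme

**Theorem 1:** Put $\mu=\lceil m/R\rceil$, and let $r$ be the least positive integer with $\operatorname{Cat}(r)\ge\mu(\ln\mu+3r)$. Then

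$$2r\le\log\mu+3\log\log(4\mu)+O(1).$$

Under Assumptions 1 and 2, for every $m$-state strategy there is a behavior strategy on a deterministic scheme with register size $R$ which:

(i) chooses alternatives with the same probabilities after every string of pieces;

(ii) has fewer than $2r$ pieces in every record; and

(iii) has width at most $R\,(2^\kappa q)^{2r}$.

**Proof:** We have $\operatorname{Cat}(r)\ge4^r/(6r^2)$. If $4^r\ge30\mu r^3$, then $\ln\mu\le2r$ and the defining inequality holds. This gives the bound on $r$.

Give each $B\in\mathcal F$ an independent uniform label $\chi(B)\in[\mu]$. The probability that some label is missing among the admissible halves of some $A^+$ is at most

$$|\mathcal F|\,\mu\,e^{-\operatorname{Cat}(r)/\mu}\le2^{2\kappa r}e^{-3r}<1.$$

Fix a labeling for which no label is missing. Identify the states with distinct pairs in $[R]\times[\mu]$.

The scheme forgets pieces and changes the register only at stages $2r,3r,\ldots$. We show by induction that the record at stage $t$ determines $s_t$, and that the ages held at each stage $ir$, $i\ge1$, form a member of $\mathcal F$. Before stage $2r$ all pieces are held, and at stage $r$ their ages form $[0,r-1]\in\mathcal F$.

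Let $i\ge2$, and let $A$ be the set of ages held at stage $(i-1)r$. At stage $ir$ the available pieces have ages $A^+$. The scheme computes $s_{ir}=(z,c)$ from $M_{ir-1}$ and $x_{ir}$. It writes $z$ in the register and keeps the pieces whose ages form the lexicographically first admissible half $B$ with $\chi(B)=c$. By Property 1, $B\in\mathcal F$.

For $ir\le t<(i+1)r$, the positions in $P_t\cap[ir]$ reveal $B$. Together with the register they reveal $s_{ir}$. All later pieces are in the record, so $s_t$ can be computed. This completes the induction.

At his own stages the protagonist uses $\sigma_t(\cdot\mid s_{t-1})$, which gives (i). Statement (ii) is immediate. At any one stage there are at most $R\,|\mathcal F|\,q^{2r}$ records, so (iii) follows from Property 2. ∎

Machines with random transitions are treated in Appendix A, Note 2.

# CHAPTER 4. A PURSUIT AND EVASION GAME WHICH REQUIRES COMPLEX SCHEMES

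## 4.0 Introduction

We now describe a game in which the pursuer sees each direction taken by the evader but never sees the evader's position. We will use the following result (reference 6, Theorem 1.1).

**Theorem (Marcus–Spielman–Srivastava):** For every $m$ and every $q\ge3$, there are $q$ permutation matrices of order $m$ whose sum has Euclidean operator norm at most $2\sqrt{q-1}$ on the vectors with coordinate sum zero.

Let $\pi_1,\dots,\pi_q$ be such permutations of $[m]$. We assume $q\ge16$ from now on. The average of their matrices then has norm at most $\lambda=q^{-1/4}$ on those vectors.

## 4.1 Formal Description of the Game

The game $\Gamma(m,q,N)$ is played as follows.

(i) The evader, who is the antagonist, starts at a known point $s_0\in[m]$.

(ii) For $t=1,\dots,N$ he chooses $x_t\in[q]$ and moves to $s_t=\pi_{x_t}(s_{t-1})$. The pursuer is shown $x_t$.

(iii) The pursuer then spells the name of a point by $\lceil n/\ell\rceil$ choices from $[q]$. He wins 1 if he names $s_N$, and 0 otherwise.

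Following $s_t$ is an $m$-state strategy of quality 1. All probabilities below are taken against the evader who chooses independently and uniformly.

## 4.2 Preliminaries

**Property 3:** Let $u<t\le N$ and $H\subseteq(u,t]$. Fix the pieces at the stages $(u,t]\setminus H$, and let $Q$ be the resulting transition operator from $s_u$ to $s_t$. For every nonnegative vector $g$ and every $A\subseteq[m]$,

$$\sum_{s\in A}(Qg)(s)\le\|g\|_1\frac{|A|}m+\lambda^{|H|}\|g\|_2\sqrt{|A|}.\tag{4.1}$$

If $|H|\ge4n/\ell$, every entry of $Q$ is at most $2/m$.

**Proof:** $Q$ is a product of permutation matrices and $|H|$ copies of their average. It fixes constant vectors and has norm at most $\lambda^{|H|}$ on their orthogonal complement. Split $g$ accordingly and apply the Cauchy–Schwarz inequality. For the last statement take a point mass and a one-point set, and note that $\lambda^{|H|}\le1/m$. ∎

**Property 4:** Suppose that a strategy on a scheme has quality at least $\delta>0$. The strategy and the scheme can be made deterministic, without creating new realizable records, so that the following holds. There are lists $L_t(M)\subseteq[m]$, each with at most $2/\delta$ points, for which the event

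$$G=\{s_t\in L_t(M_t)\text{ for all }t\le N\}$$

has probability at least $\delta/2$.

**Proof:** Draw in advance the outcome of the randomization for every stage and every situation at that stage. This does not change the distribution of play. Some draw of positive probability wins with probability at least $\delta$. Fix that draw.

For a record $M$ realizable at stage $t$, let $f_t(M,s)$ be the probability of winning when the pursuer continues from $M$ and the evader continues from $s$. For each continuation $x_{t+1},\dots,x_N$, at most one $s$ wins, because the moves are permutations. Hence $\sum_sf_t(M,s)\le1$.

Put $L_t(M)=\{s:f_t(M,s)\ge\delta/2\}$, and give unrealizable records empty lists. Conditioning on the play through the first stage with $s_t\notin L_t(M_t)$ shows that the probability of winning while $G$ fails is at most $\delta/2$. ∎

## 4.3 Fixed Schemes

**Property 5:** In $\Gamma(m,q,N)$, a strategy of quality greater than $2/m$ on a fixed scheme has width at least $q^N/m^4$.

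**Proof:** If $P_N$ omits at least $4n/\ell$ stages, Property 3 bounds the probability of winning by $2/m$. Otherwise there are $q^{|P_N|}\ge q^N/m^4$ records at stage $N$, all realizable. ∎

Thus the best fixed scheme can exceed the width of the halving scheme by a factor exponential in the length of the game.

## 4.4 Arbitrary Schemes

**Theorem 2:** For every $\delta\in(0,1]$ and $\eta>0$ there is a constant $c_0$ with the following property. Let $m,q\ge c_0$, $N\ge c_0n$ and $1\le R\le m$. If a behavior strategy on a scheme with register size $R$ has quality at least $\delta$ in $\Gamma(m,q,N)$, then:

(i) some realizable record holds more than $\nu-\eta n/\ell-3\log n$ pieces; and

(ii) the width $W$ satisfies

$$\log W\ge a+(\ell+\kappa)\nu-\eta n-3\ell\log n.$$

The proof is given in Appendix B, in two parts. First, the pursuer must at times hold nearly $\nu$ pieces, whose values account for the term $\ell\nu$. Second, if he never holds many more, he needs almost all the freedom he has in choosing subsets. His forgetting then resembles repeated random halving, and the positions of the survivors account for the term $\kappa\nu$.

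## 4.5 Counting Information Sets Only at Moves

Reference 1 counts information sets at the protagonist's moves. The order of the exponent survives under that count.

Let $\Gamma'(m,q,N)$ be the same game, except that after each evader move the pursuer makes a binary choice which does not affect the payoff. These choices are pieces, so he may use them as memory. This game also has an $m$-state solution.

**Property 6:** Let $R=1$ and $i=\lfloor\log_6(\delta^2m/16)\rfloor$, and suppose $1\le i\le N$. A strategy of quality at least $\delta$ in $\Gamma'(m,q,N)$ has at least $(\delta/4)\,q^i/m^4$ realizable records at the pursuer's $i$th move.

**Proof:** The proof of Property 4 applies, with $M_t$ denoting the record just after the evader's $t$th move. Call the positions held in $M_i$, together with the values of the pursuer's own held choices, the *shape* of $M_i$. There are at most $6^i$ shapes.

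Fix a shape which omits at least $4n/\ell$ evader pieces, and condition on the evader pieces at its positions. There is then just one candidate record of that shape. By Property 3, $s_i$ lies in its list with probability at most $4/(\delta m)$. Summed over these shapes, the probability is at most $\delta/4$.

Since $\Pr(G)\ge\delta/2$, with probability at least $\delta/4$ the record holds more than $i-4n/\ell$ evader pieces. Each such record has probability at most $q^{-i}m^4$. ∎

For fixed $\delta$ and large $m$ and $q$, this bound is $m^{\Omega(\log q)}$.

## 4.6 Summary and Conclusions

Combining Theorem 1 with Theorem 2 for $\delta=1-\epsilon$ gives the answer to the problem of section 2.4.

**Corollary:** Fix $\epsilon\in[0,1)$. As $m,q\to\infty$, uniformly in $1\le R\le m$,

$$\log W_\epsilon(m,q,R)=\log R+(\log q+\kappa)\log\frac mR+o(\log m)+O(\log q\cdot\log\log m).$$

If also $\log q=o(\log m/\log\log m)$, then

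$$W_\epsilon(m,q,1)=m^{\log q+\kappa+o(1)}.$$

Deciding during play what to forget therefore removes the dependence of the width on the length of the game. However, no search over schemes without a register can guarantee a width polynomial in $m$ and $q$. Accepting a fixed loss of quality does not change the worst-case exponent.

We have not determined the exact exponent for a fixed alphabet such as $q=2$. There Theorem 1 gives the upper bound $\log q+\kappa$, which we do not claim to be sharp.

# LIST OF REFERENCES

**Direct References**

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, June 1970.
2. Immorlica, N., Lucier, B., Mobius, M., and Siderius, J., "Online Algorithms with Limited Data Retention," FORC 2024; arXiv:2404.10997.
3. Kuznetsov, A. V., and Tsybakov, B. S., "Coding in a Memory with Defective Cells," *Problems of Information Transmission*, Vol. 10, 1974.
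4. Rivest, R. L., and Shamir, A., "How to Reuse a 'Write-Once' Memory," *Information and Control*, Vol. 55, 1982.
5. Kamp, J., and Zuckerman, D., "Deterministic Extractors for Bit-Fixing Sources and Exposure-Resilient Cryptography," *SIAM Journal on Computing*, Vol. 36, 2007.
6. Marcus, A. W., Spielman, D. A., and Srivastava, N., "Interlacing Families IV: Bipartite Ramanujan Graphs of All Sizes," arXiv:1505.08010, 2015.
7. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, Vol. 58, 1963.
8. Kuhn, H. W., "Extensive Games and the Problem of Information," *Annals of Mathematics Studies*, No. 28, 1953.

**General References**

9. Kroer, C., and Sandholm, T., "Imperfect-Recall Abstractions with Bounds in Games," arXiv:1409.3302.
10. Berker, R. E., Tewolde, E., Anagnostides, I., Sandholm, T., and Conitzer, V., "The Value of Recall in Extensive-Form Games," AAAI 2025; arXiv:2412.19659.
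11. Čermák, J., Lisý, V., and Bošanský, B., "Automated Construction of Bounded-Loss Imperfect-Recall Abstractions in Extensive-Form Games," *Artificial Intelligence*, Vol. 282, 2020.
12. Bose, S., Ibsen-Jensen, R., and Totzke, P., "Bounded-Memory Strategies in Partial-Information Games," arXiv:2405.09406.

# APPENDIX A. NOTES

## 1. Why the Scheme May Consult Only the Record

Read literally, Definition 3 of reference 1 lets the known portion depend on the whole history. For $t\ge m$, such a rule could announce state $s$ by revealing the single piece $x_s$. The rule would then need a memory of its own, which would go uncounted. Our Definition 2 excludes this.

## 2. Random Transitions

Suppose that $s_t$ is drawn from $g_t(\cdot\mid s_{t-1},x_t)$. The bounds of Theorem 1 still hold, with a randomized scheme that gives the same distribution of plays. We apply Kuhn's conditioning construction [8] between successive halvings.

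Let $u$ be the stage of the preceding halving, or $0$, and let $s_u$ be the stored state. For $t$ up to the next halving put

$$\alpha_t(s)=\sum_{s_{u+1},\dots,s_t:\ s_t=s}\ \prod_{i\in(u,t]}g_i(s_i\mid s_{i-1},x_i)\prod_{\text{own } i\in(u,t]}\sigma_i(x_i\mid s_{i-1}),$$

with $\alpha_u$ the point mass at $s_u$. These vectors can be computed from $s_u$ and the pieces since stage $u$.

At an own stage $t$, use the average of the distributions $\sigma_t(\cdot\mid s)$ with weights proportional to $\alpha_{t-1}(s)$. At the next halving, draw the state to be stored in proportion to $\alpha_t$.

Each own choice then has probability $\|\alpha_t\|_1/\|\alpha_{t-1}\|_1$, and this ratio is 1 at other stages. The probabilities of the own choices in the block and of storing $s$ therefore multiply to $\alpha_t(s)$, as they do for the machine. Summing over the stored states gives the same probability to every play.

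# APPENDIX B. PROOFS

## 1. Preliminaries for Theorem 2 (Section 4.4)

Apply Property 4, so that the strategy and scheme are deterministic. Put

$$\gamma=\eta/12,\qquad w=\min(\ell,\sqrt n),\qquad D=\lceil4n/w\rceil,$$

$$k=\lfloor\nu-\gamma n/\ell-3\log n\rfloor,\qquad K=\lfloor\nu+3n/\ell\rfloor.$$

All limits are taken as $\min(m,q)\to\infty$ with $\delta$ and $\eta$ fixed. They are uniform in $R$, $N$, the scheme and the strategy. Inequalities are asserted for sufficiently large $\min(m,q)$. Thus

$$w\to\infty,\qquad 4n/\ell\le D\le5n/w=o(n),\qquad K+D\le2n.$$

## 2. The Number of Pieces Held

**Lemma 1:** Let $N\ge2n$. Let $E$ be the event that $G$ holds and $|P_t|\le k$ for all $t\in[N-2n,N]$. Then $\Pr(E)=o(1)$.

**Proof:** We may assume $k\ge0$. Put $h=\lceil n/(\ell\sqrt w)\rceil$, so that $1\le h\le D$, and put

$$X=\binom{k+D}{D},\qquad b=\lceil\log X\rceil,\qquad Y=\binom{k+b}{b},\qquad Z=\binom{k+h}{h}.$$

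*Step 1: two intervals.* On $E$, let $v$ be the largest stage for which $H_1=(v,N]\setminus P_N$ has $h$ elements. Let $u$ be the largest stage for which $H_0=(u,v]\setminus P_N$ has $D$ elements. Then $N-u\le k+h+D\le2n$, so $|P_u|\le k$ and $|P_v|\le k$.

The set $H_1$ lies in $(N-k-h,N]$ and determines $v$. Given $v$, we have $D\le v-u\le k+D$. There are therefore at most $(k+1)Z$ possible triples $(u,v,H_1)$.

Fix one triple, and condition on values of $x_1,\dots,x_u$ for which $|P_u|\le k$. All later pieces remain independent and uniform.

*Step 2: the possible final records.* Let $C$ be the set of the first $\min(b,|P_u\setminus P_v|)$ elements of $P_u\setminus P_v$. For each $D$-element set $H_0\subseteq(u,v]$ and each $C_0\subseteq P_u$ with $|C_0|\le b$, define the event

$$F(H_0,C_0)=\{\,|P_v|\le k,\quad C=C_0,\quad (u,v]\setminus H_0\subseteq P_v\,\}.$$

There are at most $XY$ such events. Each is determined by the pieces through stage $v$.

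Fix one of them, $F$, and let $y$ denote the pieces at the stages $(u,N]\setminus(H_0\cup H_1)$. Consider all records consisting of $y$, the pieces at any subset of $P_u\setminus C_0$, and any register value. Let $A(y)\subseteq[m]$ be the union of their lists at stage $N$. Then

$$|A(y)|\le(2/\delta)\,R\,2^{|P_u|-|C_0|}.$$

If $E$ occurs with these $u,v,H_0,H_1$ and with $C=C_0$, then $F$ occurs and $s_N\in A(y)$.

*Step 3: mixing.* Put $g(s)=\Pr(F,\ s_v=s\mid y)$. Property 3, applied to $H_0$, gives $g(s)\le2/m$. Hence $\|g\|_2^2\le2/m$. The pieces at $H_1$ are independent of $F$, $s_v$ and $y$, so (4.1) gives

$$\Pr(F,\ s_N\in A(y)\mid y)\le\Pr(F\mid y)\,\frac2\delta\,2^{|P_u|-|C_0|-\nu}+\sqrt2\,\lambda^h.\tag{B.1}$$

*Step 4: summation.* We claim that on every play

$$\sum_{H_0,C_0}\mathbf 1_{F(H_0,C_0)}\,2^{|P_u|-|C_0|}\le2^k.\tag{B.2}$$

Only $C_0=C$ contributes, and only if $|P_v|\le k$. There are two cases.

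(i) If $|C|=b$, the sum is at most $X2^{k-b}\le2^k$.

(ii) If $|C|<b$, then $|P_u|-|C|=|P_u\cap P_v|$. At most $2^{|P_v\cap(u,v]|}$ sets $H_0$ contribute, so the sum is at most $2^{|P_v|}\le2^k$.

Average (B.1) over $y$ and sum using (B.2). Then average over $x_1,\dots,x_u$ and sum over the triples. We obtain

$$\Pr(E)\le(k+1)Z\,\frac2\delta\,2^{k-\nu}+\sqrt2\,(k+1)ZXY\lambda^h.\tag{B.3}$$

*Step 5: estimates.* For $1\le i\le n$ we have $\log\binom{k+i}{i}\le i\log(2en/i)$, and the right side increases with $i$. Hence

$$\log X=O\!\left(\frac{n\log w}{w}\right),\qquad \log Y=O\!\left(\frac{n\log^2w}{w}\right).$$

Also $k+1\le X$, $Z\le X$ and $\lambda^h\le2^{-n/(4\sqrt w)}$. Since $n/\sqrt w\to\infty$ and $\log^2w=o(\sqrt w)$, the second term of (B.3) tends to zero.

For the first term, note that $n/h\le\min(n,\ell\sqrt w)\le w^2$. Therefore

$$\log Z\le\frac{n}{\ell\sqrt w}\log(2ew^2)+\log(2en)\le\frac{\gamma n}{\ell}+\log(2en).$$

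By the definition of $k$, the first term is at most $(n+1)(2en)(2/\delta)n^{-3}$, which also tends to zero. ∎

## 3. The Positions of the Pieces Held

Fix $J\ge2$ with $\frac12\sum_{j\ge J}\operatorname{Ent}(2^{-j})\le\gamma$. For $2Jn\le t\le N$, let $G_t$ be the event that $G$ holds and $|P_i|\le K$ for all $i\in[t-2Jn,t]$.

We use Hoeffding's inequality [7]. A sum of at most $p$ independent variables with values in $[0,\beta]$ exceeds its mean by $d$ or more with probability at most $\exp(-2d^2/(p\beta^2))$. The same bound holds for falling below the mean.

**Lemma 2:** There is a constant $c=c(\gamma)>0$ such that, for each such $t$, there is an event $\mathcal B_t\subseteq G_t$ with $\Pr(\mathcal B_t)\le2^{-cn}$ and

$$\Pr(G_t\setminus\mathcal B_t,\ M_t=M)\le q^{-|P|}\,2^{-a-\kappa\nu+10\gamma n}$$

for every record $M$ with position set $P$.

**Proof:**

*Step 1: frames.* On $G_t$ put $t_0=t$. For $j=0,\dots,J-1$, let $t_{j+1}$ be the largest stage for which

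$$H_j=(t_{j+1},t_j]\setminus P_{t_j}$$

has $D$ elements, and put $V_j=(t_{j+1},t_j]\setminus H_j$. Inductively these stages exist and satisfy $t_j-t_{j+1}\le K+D\le2n$.

Call $\phi=(H_0,\dots,H_{J-1})$ the *frame*. It determines all $t_j$ and $V_j$. The number of possible frames is at most $\binom{K+D}{D}^J=2^{o(n)}$.

*Step 2: chains.* Fix a possible frame $\phi$. Condition on the values $y$ of all pieces through stage $t$ outside $\bigcup_jH_j$. This fixes $S_J=P_{t_J}$. A *chain* $\omega$ is a sequence of pairs $(S_j,z_j)$, $j=J-1,\dots,0$, with

$$z_j\in[R],\qquad S_j=V_j\cup S_j',\qquad S_j'\subseteq S_{j+1}.$$

If $G_t$ occurs with frame $\phi$, the position sets and register values at the stages $t_j$ form a chain with $|S_j|\le K$ for $0\le j\le J$. Call any chain with this property *small*.

No $S_j$ in a chain meets any $H_i$. Thus $\omega$ and $y$ specify $J$ candidate records, and hence $J$ lists. By Property 3, given the pieces through stage $t_{j+1}$, the point $s_{t_j}$ falls in its specified list with probability at most $4/(\delta m)$. Consequently

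$$\Pr(G_t,\ \text{frame }\phi,\ \text{chain }\omega\mid y)\le\left(\frac4{\delta m}\right)^J.$$

*Step 3: comparison with random halving.* Let $\rho$ be the distribution on all chains in which, successively, $z_j$ is uniform and $S_j'$ is an independent uniform subset of $S_{j+1}$. Then $\rho(\omega)=R^{-J}\prod_{j=1}^J2^{-|S_j|}$. The preceding bound becomes

$$\Pr(G_t,\ \text{frame }\phi,\ \text{chain }\omega\mid y)\le(4/\delta)^J\rho(\omega)\prod_{j=1}^J2^{|S_j|-\nu}.\tag{B.4}$$

For a small chain, each factor in the product is at most $2^{3n/\ell}$. The right side is then at most $2^{o(n)}\rho(\omega)$.

Under $\rho$, the elements of $V=V_1\cup\dots\cup V_{J-1}$ belong to $S_0$ independently, those of $V_j$ with probability $2^{-j}$. Let $I(\omega)$ be the negative logarithm of the $\rho$-probability of the observed set $S_0\cap V$. Under $\rho$ it is a sum of at most $2Jn$ independent terms in $[0,J]$, with mean

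$$\bar I=\sum_{j=1}^{J-1}|V_j|\operatorname{Ent}(2^{-j}).$$

*Step 4: exceptional chains.* Call a small chain *exceptional* if at least one of the following holds:

(a) $|S_j|<\nu-\gamma n$ for some $1\le j<J$;

(b) $|S_j'|>\nu/2+\gamma n$ for some $1\le j<J$;

(c) $I(\omega)<\bar I-\gamma n$.

Let $\mathcal B_t$ be the event that $G_t$ occurs with an exceptional chain.

In case (a), one factor in (B.4) is below $2^{-\gamma n}$. These chains therefore have total conditional probability at most $2^{-\gamma n+o(n)}$.

In case (b), smallness gives $|S_{j+1}|\le K\le\min(2n,\nu+\gamma n)$. By Hoeffding's inequality, these chains have total $\rho$-probability at most $Je^{-\gamma^2n/4}$.

In case (c), the same inequality bounds the total $\rho$-probability by $e^{-\gamma^2n/J^3}$.

Apply (B.4) to the last two cases, average over $y$, and sum over the $2^{o(n)}$ frames. This gives $\Pr(\mathcal B_t)\le2^{-cn}$ for some $c(\gamma)>0$.

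*Step 5: the remaining chains.* For a small chain which is not exceptional,

$$|V_j|=|S_j|-|S_j'|\ge\nu/2-2\gamma n\qquad(1\le j<J).$$

By the choice of $J$, and since $\nu\le n$,

$$I(\omega)\ge(\kappa-\gamma)\nu-4\kappa\gamma n-\gamma n\ge\kappa\nu-9\gamma n.$$

Now fix $M$, with position set $P$ and register value $z$. It can occur with frame $\phi$ only if $P$ avoids every $H_j$ and $y$ agrees with $M$ on $P$. This agreement has probability $q^{-|P|}$.

For such a $y$, suppose that some small, unexceptional chain ends in $(P,z)$. Under $\rho$, the value $z_0$ is uniform and independent of $S_0$. All chains ending in $(P,z)$ therefore have total $\rho$-probability at most $R^{-1}2^{-\kappa\nu+9\gamma n}$. If there is no such chain, this $y$ contributes nothing.

Applying (B.4) and summing over frames costs a factor $2^{o(n)}\le2^{\gamma n}$. This proves the lemma. ∎

## 4. Proof of Theorem 2

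Let $N\ge(2J+2)n$. Since $\Pr(G)\ge\delta/2$, Lemma 1 shows that some realizable record holds at least $k+1$ pieces. This proves (i).

For (ii) we may assume $W\le2^{\ell\nu+2n}$, because $a+\kappa\nu\le2n$. A record with $p$ pieces has probability at most $q^{-p}$. Hence, for each $t\le N$,

$$\Pr(|P_t|>K)\le Wq^{-K-1}\le2^{-n}.$$

Let $G^*$ be the event that $G$ holds and $|P_i|\le K$ for all $i\in[N-(2J+2)n,N]$. Then $\Pr(G^*)\ge\delta/2-o(1)$, and $G^*\subseteq G_t$ for every $t\in[N-2n,N]$.

By Lemma 1, with probability at least $\delta/2-o(1)$, the event $G^*$ occurs and $|P_t|\ge k+1$ at one of these stages $t$. Summing Lemma 2 over these stages and their realizable records gives

$$\frac\delta2-o(1)\le(2n+1)\left[2^{-cn}+W\,q^{-(k+1)}\,2^{-a-\kappa\nu+10\gamma n}\right].$$

It follows that

$$\log W\ge a+\kappa\nu+\ell(k+1)-10\gamma n-o(n).$$

Finally, $\ell(k+1)\ge\ell\nu-\gamma n-3\ell\log n$ and $12\gamma=\eta$. This proves (ii) for a sufficiently large $c_0$. ∎
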